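# High Reliability Inter-Delivery Time Optimization in Large Wireless Networks: Size-Independent Guarantees and Fractional Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors in a cyber-physical system must report at regular intervals over lossy links. Guo, Singh, Kumar and Niu proposed to design the scheduler by minimizing a risk-sensitive inter-delivery cost as the failure probability $\epsilon$ tends to zero, with the set of clients held fixed. We ask whether the predictions of this limit survive in large systems. We consider $N$ clients on a conflict graph of bounded degree, with bounded thresholds and independent failures whose probabilities are of order $\epsilon$. For a fixed network the optimal cost has order $\epsilon^{\kappa}$ for an integer $\kappa$, which we assume to be at least $2$.

Given a failure-free schedule of maximum slack and reliable two-hop signalling, we construct a distributed policy whose cost per client is $O(\epsilon^{\kappa-1}/\ln(1/\epsilon))$ on every such graph. The cost is $O(\epsilon^{\kappa-1+1/(d+1)})$ if balls of radius $r$ have size $O(r^d)$. The constants do not depend on $N$, and any fixed risk parameter is allowed.

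We then prove a lower bound for all policies on *rigid* networks, which include every connected bipartite graph with a common threshold. On rigid networks whose balls of equal radius have comparable sizes, the two bounds determine the optimal cost up to constant factors, for all $N$ and all $\epsilon\le1/2$. On the $d$-dimensional grid with common threshold $\tau\ge3$, the optimal cost per client is
$$\Theta\big(\epsilon^{\tau-2}\min\{N\epsilon,\ \epsilon^{1/(d+1)}\}\big).$$
Thus the exponent of a large grid is fractional, and is strictly smaller than that of any fixed grid.

**Keywords:** wireless sensor networks; scheduling; inter-delivery time; risk-sensitive control; spatial reuse.

## 1. Introduction

A control loop closed over a wireless link tolerates only a limited gap between two successive measurements. Guo, Singh, Kumar and Niu [1] modeled this requirement by a threshold for each client and an exponential cost on the time spent beyond it. Since the resulting Markov decision process grows exponentially with the number of clients, they proposed to study the limit in which the failure probabilities vanish. They analyzed a simple policy for two clients, and gave a conditionally optimal algorithm on the full state space for more. Their stated interest was in large systems operating at a non-zero failure probability.

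This raises a question about the order of limits. The high reliability analysis treats failures as isolated events, whereas in a large system some link fails in almost every slot. Can a large system keep the reliability that the asymptotic analysis promises, and can it do so with a scalable policy?

One access point cannot serve arbitrarily many clients within a fixed threshold, so a large system has to reuse the channel in space. We therefore place the model of [1] on a conflict graph. Suppose that, without failures, all thresholds can be met with $\kappa-1\ge1$ slots to spare, and no more. Then a fixed network has optimal cost of order $\epsilon^\kappa$. For bounded degree, bounded thresholds and independent failures, we prove the following results with constants independent of $N$.

1. **The loss is at most one order.** Given such a failure-free schedule and reliable two-hop signalling, a distributed *paced-pause* (PP) policy has cost per client $O(\epsilon^{\kappa-1}/\ln(1/\epsilon))$. Under $d$-dimensional volume growth its cost is $O(\epsilon^{\kappa-1+1/(d+1)})$. In particular, adding one slot to each threshold restores the order $\epsilon^\kappa$ at every network size (Theorem 1 and Corollary 1).

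2. **On rigid networks a loss is unavoidable.** Every policy, including a centralized one, has cost per client $\Omega(\epsilon^{\kappa-1}/R)$. Here $R$ is the least radius for which every ball of that radius contains at least $1/(\epsilon R)$ clients (Theorem 2). Rigid networks include grids and hexagonal cell layouts with a common threshold.

3. **The bounds match.** If the network is rigid and its balls of equal radius have comparable sizes, the optimal cost per client is $\Theta(\epsilon^{\kappa-1}/R)$ (Theorem 3).

The mechanism is as follows. A client that retransmits forces its neighbors to wait, they delay their own neighbors, and a wave of delay travels outward. In a rigid network, stopping this wave costs at least as much, in order, as letting it run until it merges with others. Each client then meets a wave about once in $R$ slots. At that moment $\kappa-1$ failures, rather than $\kappa$, make it miss its threshold.

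To attain this bound, a policy must overcome two difficulties. First, waves from unrelated distant failures must not reach a client together, since they would use up its slack without any nearby failure. Second, one persistently bad link must not slow down the entire network, since an exponential cost magnifies such an event. The PP policy announces each wave ahead of its arrival, spaces out the announced pauses, and limits the delay that may be outstanding.

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 defines the policy and Section 6 bounds its cost. Section 7 proves the lower bound and Section 8 combines the two. Section 9 gives examples and Section 10 concludes.

## 2. Related Work

The closest work is [1], from which we take the cost and the high reliability regime. Its model corresponds to a complete conflict graph with a fixed number of clients. Regularity of service was studied earlier by Li, Eryilmaz and Li [2]. Talak, Karaman and Modiano [3] optimized the mean and mean peak age of information under general interference. Tail exponents of the age on one shared channel appear in [4, 5]. These works do not treat the rare violation cost under spatial reuse uniformly in the network size.

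Without failures, meeting all thresholds on one channel is the pinwheel problem [6]. Jones and Modiano [7] studied a version for conflict graphs and gave an efficient approximate algorithm. The exact problem is computationally hard [8, 9]. We take a failure-free schedule as an input, and Theorem 1 applies to any schedule with positive slack.

Waiting for delayed neighbors is the rule of Awerbuch's synchronizer [10]. Its average speed under random delays was analyzed by Rajsbaum and Sidi [11] and by Lipman and Stout [12]. Korniss et al. [13] related local synchronization to surface growth. The scale $\epsilon^{1/(d+1)}$ is familiar from polynuclear growth and from longest chains of random points [14, 15], and that picture guided this work. Our problem requires more than the average speed of one protocol. We must control the rare event that several delays fall in one short window, and the lower bound must cover policies that do not synchronize at all.

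The pacing recursion below is a leaky-bucket regulator in the sense of Cruz [16], applied to pauses instead of packets. Our proofs do not rely on results from these papers.

## 3. System Model

There are $N$ clients, which form the vertices of a *conflict graph* with maximum degree at most $\Delta\ge1$. Let $B(v,r)$ be the set of clients within graph distance $r$ of $v$, so that $|B(v,r)|\le(\Delta+1)^r$. In each slot $t=0,1,\ldots$, a policy selects an independent set of clients to transmit. The selection may be randomized and may depend on the entire past.

A pair $(v,t)$ is called a *cell*. Cells are *off* independently, and the cells of client $v$ are off with probability $\epsilon_v$, where
$$\epsilon/b\le\epsilon_v\le\epsilon\le 1/2$$
for a constant $b\ge1$. A transmission in an off cell is a *failure*, and any other transmission is a *delivery*. The policy does not know the state of a cell in advance. Let $\mathcal F_t$ be the $\sigma$-field generated by the cells of the slots before $t$.

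Client $v$ has an integer threshold $\tau_v$, and $\tau:=\max_v\tau_v$. Its truncated age $Y_v(t)\in\{0,\ldots,\tau_v\}$ starts from an arbitrary value and evolves as
$$Y_v(t+1)=\begin{cases}0&\text{if $v$ has a delivery in slot $t$,}\\ \min\{Y_v(t)+1,\tau_v\}&\text{otherwise.}\end{cases}$$

## 4. Problem Formulation

A *violation* is a cell with $Y_v(t)=\tau_v$. Let $S_T$ be the number of violations with $t<T$. For a risk parameter $\theta>0$, the *cost per client* is
$$J(\pi):=\limsup_{T\to\infty}\frac1{\theta NT}\ln\mathbb E_\pi\big[e^{\theta S_T}\big],\qquad J^\star:=\inf_\pi J(\pi).$$
This is the average cost of [1] divided by $N$, and it lies in $[0,1]$.

A *schedule with slack $K$*, where $0\le K<\min_v\tau_v$, is a sequence $\sigma(0),\sigma(1),\ldots$ of independent sets such that each $v$ appears in every $\tau_v-K$ consecutive entries. Define
$$\kappa:=1+\text{the maximum slack of a schedule}.$$
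We assume throughout that a schedule with slack $1$ exists, that is, $\kappa\ge2$.

**Lemma 1.** *Every policy $\pi$ has the following properties.*

1) $J(\pi)\ge\limsup_T\mathbb E[S_T]/(NT)$.

2) $\mathbb P[Y_v(t+j)=\tau_v]\ge(\epsilon/b)^j\,\mathbb P[Y_v(t)\ge\tau_v-j]$ *for all $j\ge0$.*

3) $J(\pi)\ge c\,\epsilon^\kappa$, *where $c>0$ depends on the graph, the thresholds and $b$.*

*Proof.* Statement 1) is Jensen's inequality. For 2), the cells $(v,t),\ldots,(v,t+j-1)$ are all off with probability at least $(\epsilon/b)^j$, independently of $Y_v(t)$.

For 3), no schedule has slack $\kappa$. By König's lemma there is a $T_0$ such that any $T_0$ consecutive sets of deliveries omit some $v$ from $\tau_v-\kappa$ consecutive entries. Thus each block of $T_0$ times contains a cell with $Y_v(t)\ge\tau_v-\kappa$. Apply 1) and 2). ∎

Together with Corollary 1 below, this elementary bound gives $J^\star=\Theta(\epsilon^\kappa)$ for a fixed network. We use $\kappa$ as the reference exponent, and study what happens when the constants may not depend on $N$.

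## 5. The Paced-Pause Policy

Fix a schedule $\sigma$ with slack $K\ge1$ and an integer $\rho\ge\tau$. Put
$$m:=1+\lceil K\ln(1/\epsilon)\rceil.$$
Each client runs through $\sigma$ on its own clock $t-H_v(t)$, where $H_v(t)$ counts the pauses it has taken.

### 5.1 Counters and Transmission Rule

The *level* of a failure $f=(u,s)$ is $\ell(f):=H_u(s)+1$. Some failures are *accepted*, meaning that the schedule entry is repeated. For all integers $t$, with $\max\emptyset=0$, define
$$
\begin{aligned}
F^c_v(t)&:=\max\{\ell(f): f=(u,s)\text{ accepted},\ \operatorname{dist}(u,v)\le c(t-s-1)\},\quad c=1,2,\\
A_v(t)&:=\max\{\lfloor t/\rho\rfloor,\ F^2_v(t)\},\\
P_v(t)&:=\min_{j\ge0}\{A_v(t-j\tau)+j\}=\min\{A_v(t),\ P_v(t-\tau)+1\},\\
H_v(t)&:=\max\{P_v(t),\ F^1_v(t)\}.
\end{aligned}\tag{1}
$$
All counters vanish for $t\le0$. A failure that enters the maximum defining $F^c_v(t)$ is said to *reach $(v,t)$ at speed $c$*.

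The counter $F^1$ records the pauses forced by interference. The counter $A$ records the announced pauses, which travel twice as fast and include a baseline of one pause per $\rho$ slots. The counter $P$ releases announced pauses at least $\tau$ slots apart.

The counters at time $t$ depend only on the slots before $t$. A failure at $(u,t)$ can change the counters of time $t+1$ only at $u$. Let $\widehat H_v(t+1)$ be the value of $H_v(t+1)$ computed from the failures accepted before slot $t$.

**PP policy.** In slot $t$, client $v$ acts as follows.

- If $\widehat H_v(t+1)>H_v(t)$, it stays silent.
- Otherwise it transmits if and only if $v\in\sigma(t-H_v(t))$.
- If the transmission fails, the failure $f=(v,t)$ is accepted if and only if both of the following hold:

$$\ell(f)\le P_v(t)+K,\tag{2}$$
$$\ell(f)\le t/\rho+m.\tag{3}$$

A failure that is not accepted is ignored, and the client moves on to the next entry. A failure that breaks (3) is called an *overflow*.

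The value $F_v^c(t+1)$ is the maximum of $F^c_u(t)$ over $u\in B(v,c)$ and of the level of an accepted failure at $(v,t)$, if there is one. Hence the policy needs two rounds of messages between neighbors per slot. We assume that these messages are reliable, as they would be between access points on a wired backbone. Apart from reading $\sigma$, each client performs $O(\Delta)$ operations per slot.

### 5.2 Sample-Path Properties

**Lemma 2.** *The counters satisfy the following statements.*

1) *If $\operatorname{dist}(u,v)\le2(t-s)$, then $A_u(s)\le A_v(t)$ and $P_u(s)\le P_v(t)$. If $\operatorname{dist}(u,v)\le t-s$, then $H_u(s)\le H_v(t)$.*

2) *For $t\ge0$,*
$$\lfloor t/\rho\rfloor\le P_v(t)\le H_v(t)\le A_v(t)\le\min\{P_v(t)+K,\ t/\rho+m\}.$$

3) $P_v(t+K\tau)\ge A_v(t)$ *for $t\ge0$.*

4) $H_v(t+1)-H_v(t)\in\{0,1\}$.

5) *Adjacent clients never transmit in the same slot.*

*Proof.* The triangle inequality gives $F^c_u(s)\le F^c_v(t)$ whenever $\operatorname{dist}(u,v)\le c(t-s)$. The operations in (1) preserve such inequalities, which proves 1). This argument applies to any set of accepted failures.

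For 2), the condition $\rho\ge\tau$ gives
$$A_v(t-j\tau)+j\ge\lfloor(t-j\tau)/\rho\rfloor+j\ge\lfloor t/\rho\rfloor.$$
The two middle inequalities follow from $P\le A$ and $F^1\le F^2$. If $f=(u,s)$ reaches $(v,t)$ at speed $2$, then rule (2) and statement 1) give $\ell(f)\le P_u(s)+K\le P_v(t)+K$. Rule (3) gives $\ell(f)\le t/\rho+m$. This proves the last inequality.

For 3), consider the terms $A_v(t+(K-j)\tau)+j$ whose minimum is $P_v(t+K\tau)$. A term with $j\le K$ is at least $A_v(t)$. A term with $j>K$ is at least $P_v(t)+K$, which is at least $A_v(t)$ by 2).

For 4), $H_v$ is nondecreasing by 1), and $P_v(t+1)\le P_v(t+1-\tau)+1\le H_v(t)+1$. If $f=(u,s)$ reaches $(v,t+1)$ at speed $1$, then $\operatorname{dist}(u,v)\le t-s$, so $\ell(f)=H_u(s)+1\le H_v(t)+1$.

For 5), let $u,v$ be adjacent with $H_u(t)>H_v(t)$. Statement 1), applied to the failures accepted before slot $t$, gives $\widehat H_v(t+1)\ge H_u(t)$, so $v$ is silent. Two adjacent transmitters would therefore have equal clocks. They would lie in the same entry of $\sigma$, which is an independent set. ∎

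The next lemma is the main property of the construction. It shows that distant failures cannot cause a pause outside the paced sequence.

**Lemma 3.** *The set $B(v,2K\tau)\times[t-2K\tau,t)$ contains at least $H_v(t)-P_v(t)$ accepted failures.*

*Proof.* We first show that for each $h$ with $P_v(t)<h\le H_v(t)$, an accepted failure of level exactly $h$ reaches $(v,t)$ at speed $1$. For $h=H_v(t)$ this follows from (1). Suppose that $(u,s)$ is such a failure of level $h$, and that $h-1>P_v(t)$. Then
$$H_u(s)=h-1>P_v(t)\ge P_u(s).$$
Hence an accepted failure of level $h-1$ reaches $(u,s)$ at speed $1$, and it also reaches $(v,t)$. The claim follows by downward induction.

Now let $(u,s)$ be any of these failures, with level $h$. Put $i=t-s-1$, so that $\operatorname{dist}(u,v)\le i$. Then $A_v(s+1+\lceil i/2\rceil)\ge h$, and Lemma 2 gives
$$P_v\big(s+1+\lceil i/2\rceil+K\tau\big)\ge h>P_v(t).$$
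Since $P_v$ is nondecreasing, $\lceil i/2\rceil+K\tau>i$. Thus $i\le2K\tau-1$, and the failure lies in the stated set. ∎

### 5.3 Alerts and Violations

Put $D:=(2K+1)\tau$. For $t\ge D$, let $Z(v,t)$ be the number of off cells in the box
$$B(v,2D)\times[t-D,t).$$
Let $A^-_v(t)$ be the value of $A_v(t)$ computed from the failures accepted before slot $t-D$. Define the *alert* indicator
$$I(v,t):=\mathbf 1\{A^-_v(t)>P_v(t-D)\}.$$
It is $\mathcal F_{t-D}$-measurable, and hence independent of the cells in the box.

**Lemma 4.** *On every sample path:*

1) *For every $v$ and $T$, $\ \sum_{D\le t<T}I(v,t)\le2D\big((T+D)/\rho+m\big)$.*

2) *If $(v,t)$ is a violation with $t\ge D$, then either $Z(v,t)\ge K+1-I(v,t)$, or $v$ has an overflow in $[t-\tau,t)$.*

*Proof.* Lemma 2 gives $P_v(t+K\tau)\ge A_v(t)\ge A^-_v(t)$. Hence
$$I(v,t)\le P_v(t+K\tau)-P_v(t-D).$$
The sum of the right-hand sides telescopes to at most $(D+K\tau)P_v(T+K\tau)$. The bound $P_v(s)\le s/\rho+m$ now gives 1).

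For 2), client $v$ has no delivery in $[t-\tau_v,t)$. Call a slot a *pause* if $H_v$ increases in it. There are two cases.

*(a) The window contains at most $K$ pauses.* In its other slots, $v$ executes at least $\tau_v-K$ consecutive entries of $\sigma$, one of which contains $v$. This transmission, say in slot $s$, fails and is not accepted. If it is not an overflow, it breaks (2), so $H_v(s)-P_v(s)\ge K$. Lemma 3 supplies $K$ earlier failures. They and $(v,s)$ all lie in the box, so $Z(v,t)\ge K+1$.

*(b) The window contains at least $K+1$ pauses.* It suffices to prove
$$H_v(t)-H_v(t-\tau)\le Z(v,t)+I(v,t).\tag{4}$$
By (1) and Lemma 3, the left-hand side is at most
$$[H_v(t)-P_v(t)]+[P_v(t)-P_v(t-\tau)]\le Z(v,t)+1.$$
This proves (4) when $I(v,t)=1$.

Suppose that $I(v,t)=0$, and put $h_0=A^-_v(t)$. Then
$$\lfloor t/\rho\rfloor\le h_0\le P_v(t-D)\le H_v(t-\tau).$$
If $A_v(t)=h_0$, the left-hand side of (4) is zero. Otherwise, an accepted failure of level $A_v(t)$ reaches $(v,t)$ at speed $2$.

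Whenever an accepted failure $(u,s)$ of level $h>h_0+1$ reaches $(v,t)$ at speed $2$, we have
$$A_u(s)\ge H_u(s)=h-1>\lfloor s/\rho\rfloor.$$
So a strictly earlier accepted failure of level at least $h-1$ reaches $(u,s)$, and hence $(v,t)$, at speed $2$. Repeating this step produces at least $A_v(t)-h_0$ distinct failures of level above $h_0$ that reach $(v,t)$ at speed $2$.

By the definition of $h_0$, none of them occurs before slot $t-D$. They therefore lie in the box, and
$$H_v(t)-H_v(t-\tau)\le A_v(t)-h_0\le Z(v,t).\qquad∎$$

## 6. The Risk-Sensitive Analysis

Let $X_1$ be the number of cells with $D\le t<T$ and $Z(v,t)\ge K+1-I(v,t)$. Let $X_2$ be the number of overflows before slot $T$. Lemma 4 gives
$$S_T\le ND+X_1+\tau X_2.\tag{5}$$
We bound the exponential moments of $X_1$ and $X_2$ separately.

**Lemma 5.** *There is a constant $C_1=C_1(\Delta,\tau,\theta)$ such that*
$$\limsup_{T\to\infty}\frac1{NT}\ln\mathbb E\big[e^{2\theta X_1}\big]\le C_1\big(\epsilon^{K+1}+\epsilon^K/\rho\big).$$

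*Proof.* A box has at most $\nu:=D(\Delta+1)^{2D}$ cells. Given $\mathcal F_{t-D}$, the cell $(v,t)$ is therefore counted in $X_1$ with probability at most
$$q(v,t):=(\nu\epsilon)^{K+1-I(v,t)}.$$
By Lemma 4, on every sample path,
$$\sum_{v}\sum_{D\le t<T}q(v,t)\le\Xi:=NT(\nu\epsilon)^{K+1}+2DN(\nu\epsilon)^K\Big(\frac{T+D}\rho+m\Big).$$

Color the clients greedily with $(\Delta+1)^{4D}$ colors, so that distinct clients of one color are at distance greater than $4D$. Divide the cells into $M:=D(\Delta+1)^{4D}$ classes according to the color and to $t\bmod D$. Within a class the boxes are disjoint, and boxes with different $t$ occupy disjoint time intervals.

Let $X'$ and $q'$ be the contributions of one class to $X_1$ and to the sum of the $q(v,t)$. Conditioning successively on $\mathcal F_{t-D}$ gives, for every $\lambda>0$,
$$\mathbb E\exp\big(\lambda X'-(e^\lambda-1)q'\big)\le1.$$
Hence $\mathbb E[e^{\lambda X'}]\le\exp(e^\lambda\Xi)$. Take $\lambda=2\theta M$ and apply Hölder's inequality to the $M$ classes. This gives $\mathbb E[e^{2\theta X_1}]\le\exp(e^{2\theta M}\Xi)$, which proves the lemma. ∎

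The large-scale geometry enters only through the overflows. A *growth bound* is a positive, nondecreasing, log-concave function $U$ on $[0,\infty)$ such that $|B(v,r)|\le U(r)$ for all $v$ and all integers $r\ge0$. Put $\eta:=e^{-2\theta\tau-2}$.

**Lemma 6.** *If $\epsilon\rho\,U(2\rho)\le\eta$ for a growth bound $U$, then*
$$\mathbb E\big[e^{2\theta\tau X_2}\big]\le\exp\big(e^{2\theta\tau+1}\epsilon^{K+1}NT\big).$$

*Proof.* The function $x\mapsto\ln U(2\rho x)$ is concave and nondecreasing. Its supporting line at $x=1$ has a slope $\gamma\ge0$, so
$$U(2j)\le U(2\rho)\,e^{\gamma(j/\rho-1)}\qquad\text{for all }j\ge0.$$
With $\beta:=\gamma+1$ we obtain
$$\zeta:=\sum_{j\ge1}U(2j)\,e^{\beta(1-j/\rho)}\le U(2\rho)\sum_{j\ge1}e^{1-j/\rho}\le e\rho\,U(2\rho).\tag{6}$$

Give each cell the $\mathcal F_t$-measurable weight
$$w(v,t):=\min\big\{1,\ e^{\beta(H_v(t)+1-t/\rho-m)}\big\}.$$
Let $\Psi$ be the total weight of the off cells before slot $T$. An overflow has weight $1$, so $X_2\le\Psi$. By (3), an accepted failure $f=(u,s)$ has weight exactly $e^{\beta(\ell(f)-s/\rho-m)}$.

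Consider any cell $(v,t)$. If $H_v(t)\le\lfloor t/\rho\rfloor$, then $w(v,t)\le e^{1-m}\le\epsilon^K$. Otherwise, since $H\le A$, an accepted failure $f=(u,s)$ with $\ell(f)\ge H_v(t)$ reaches $(v,t)$ at speed $2$. In that case
$$w(v,t)\le w(f)\,e^{\beta(1-(t-s)/\rho)}.$$
A failure in slot $s$ reaches at most $U(2j)$ cells of slot $s+j$. Summing over all cells gives
$$\sum_v\sum_{t<T}w(v,t)\le NT\epsilon^K+\zeta\Psi.\tag{7}$$

Let $\mu:=2\theta\tau+1$. For $0\le w\le1$, convexity gives $1+\epsilon_v(e^{\mu w}-1)\le\exp(\epsilon e^\mu w)$. Conditioning slot by slot therefore yields
$$\mathbb E\exp\Big(\mu\Psi-\epsilon e^\mu\sum_v\sum_{t<T}w(v,t)\Big)\le1.$$
By (6) and the hypothesis, $\epsilon e^\mu\zeta\le1$. Substituting (7), we get $\mathbb E[e^{(\mu-1)\Psi}]\le\exp(e^\mu\epsilon^{K+1}NT)$. ∎

**Theorem 1.** *Let $\sigma$ be a schedule with slack $K\ge1$, let $U$ be a growth bound, and let $\rho\ge\tau$ be an integer with $\epsilon\rho\,U(2\rho)\le e^{-2\theta\tau-2}$. Then*
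$$J(\mathrm{PP})\le C\,\frac{\epsilon^K}\rho,$$
*where $C$ depends only on $\Delta$, $\tau$ and $\theta$.*

*Proof.* By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E[e^{\theta S_T}]\le e^{\theta ND}\,\mathbb E[e^{2\theta X_1}]^{1/2}\,\mathbb E[e^{2\theta\tau X_2}]^{1/2}.$$
Apply Lemmas 5 and 6. The hypothesis implies $\epsilon\le1/\rho$, so the terms of order $\epsilon^{K+1}$ are absorbed. ∎

**Corollary 1.** *The following bounds hold for all $N$ and all $\epsilon\le1/2$. The constants depend only on $\Delta,\tau,\theta$, and in 2) also on $\alpha,d$.*

1) $J^\star\le C\,\epsilon^{\kappa-1}/\ln(1/\epsilon)$.

2) *If $|B(v,r)|\le\alpha(1+r)^d$ for all $v$ and $r$, where $d\ge0$, then $J^\star\le C\,\epsilon^{\kappa-1+1/(d+1)}$.*

3) $J^\star\le C\,N\epsilon^\kappa$.

*Proof.* Use Theorem 1 with $K=\kappa-1$. For 1), take $U(r)=(\Delta+1)^r$ and $\rho=\lfloor\ln(1/\epsilon)/(4\ln(\Delta+1))\rfloor$. For 2), take $U(r)=\alpha(1+r)^d$ and $\rho=\lfloor c\,\epsilon^{-1/(d+1)}\rfloor$ with $c$ small. In both cases the hypotheses hold when $\epsilon$ is below a constant. For larger $\epsilon$, use $J\le1$.

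For 3), take $U\equiv N$ and $\rho=\lfloor\eta/(N\epsilon)\rfloor$. If this value is below $\tau$, then $N\epsilon>\eta/\tau$, and 3) follows from 1). ∎

Adding one to every threshold adds one to $\kappa$. By statement 1), this single slot is enough to obtain a cost per client of order at most $\epsilon^\kappa$, with the original $\kappa$, in a network of any size.

## 7. A Lower Bound for Rigid Networks

### 7.1 Rigid Networks

Put $g_v:=\tau_v-\kappa+1$, the longest gap that a schedule of maximum slack allows to client $v$. A clique $Q$ is *saturated* if
$$\sum_{v\in Q}1/g_v=1.$$
Two saturated cliques are *linked* if one is obtained from the other by exchanging a single client.

A network is *rigid* if it satisfies three conditions:

- the graph is connected and $N\ge2$;
- every edge lies in a saturated clique;
- for each $v$, any two saturated cliques containing $v$ are joined by a sequence of linked saturated cliques containing $v$.

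For example, take a connected bipartite graph with $N\ge2$ and common threshold $\tau\ge3$. Alternating between the two sides gives the maximum slack $\tau-2$, so $\kappa=\tau-1$ and $g_v=2$. The saturated cliques are the edges, and the network is rigid.

In a rigid network every client has a neighbor, so $g_v\ge2$ for all $v$.

### 7.2 Propagation of Delay

Call $v$ *late* at time $t$ if $Y_v(t)\ge g_v$, and *very late* if $Y_v(t)\ge g_v+1$. Since $\kappa\ge2$, we have $g_v+1\le\tau_v$. Put $\Lambda:=2\cdot\tau!$.

**Lemma 7.** *In a rigid network, the following statements hold on every sample path of every policy.*

1) *Let $Q$ be saturated and $s\ge0$. Suppose that no member of $Q$ is late at any time in $(s,s+\Lambda]$. Then every slot of $[s,s+\Lambda)$ carries a delivery for a member of $Q$, and each $v\in Q$ has exactly two deliveries in $[s,s+2g_v)$.*

2) *Let $Q$ and $Q'$ be linked, and let a member of $Q'$ be late at a time $t\ge\Lambda$. Then either a member of $Q$ is late at a time in $[t-\Lambda,t+\Lambda]$, or a member of $Q'$ is very late at time $t$ or $t+1$.*

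*Proof.* For 1), divide $[s,s+\Lambda)$ into $\Lambda/g_v$ windows of length $g_v$. Each window contains a delivery for $v$. Summed over $v\in Q$, this accounts for $\Lambda$ deliveries. A clique has at most one delivery per slot, so every slot is used and each window contains exactly one delivery for its client.

For 2), suppose that neither conclusion holds. The late client is then the client $x\in Q'\setminus Q$. Let $z$ be the client in $Q\setminus Q'$. Saturation gives $g_x=g_z=:g$.

Client $x$ has no delivery in $[t-g,t)$, and it is not very late at $t$ or at $t+1$. So it has deliveries in the slots $s:=t-g-1$ and $t$. Both slots lie in $[s,s+2g)$, because $g\ge2$.

By 1), each of these two slots carries a delivery in $Q$. As $x$ conflicts with every member of $Q\cap Q'$, both deliveries are for $z$. Moreover $z$ is not late at $t$, so it has a third delivery in $[t-g,t)$. This contradicts 1). ∎

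### 7.3 The Lower Bound

Let $\underline V(r)$ and $\overline V(r)$ be the smallest and largest sizes of a ball of radius $r$. Define
$$R:=\min\{r\in\{1,2,\ldots\}:\ \epsilon\,r\,\underline V(r)\ge1\}.\tag{8}$$

**Theorem 2.** *In a rigid network with $\kappa\ge2$, every policy $\pi$ satisfies*
$$J(\pi)\ge c\,\frac{\epsilon^{\kappa-1}}R,$$
*where $c>0$ depends only on $\Delta$, $\tau$ and $b$.*

*Proof.* Give the cell $(v,t)$ the *charge*
$$\mathbf 1\{v\text{ is late at }t\}+\epsilon^{-1}\mathbf 1\{v\text{ is very late at }t\},$$
and let $\Phi_T$ be the total charge before time $T$. Statement 2) of Lemma 1, with $j=\kappa-1$ and with $j=\kappa-2$, gives
$$\mathbb E[S_{T+\kappa}]\ge\tfrac12(\epsilon/b)^{\kappa-1}\,\mathbb E[\Phi_T].\tag{9}$$
It remains to show that the mean charge per cell is at least of order $1/R$.

Put $n:=\lceil1/(\epsilon R)\rceil$, so that $n\le\underline V(R)$ and $n\le2/\epsilon$. By Lemma A.1, the clients can be partitioned into pieces of size between $n$ and $(\Delta+1)n$, each inducing a connected graph of diameter at most $4R$. For a piece $\Pi$, let $\Pi^+$ consist of $\Pi$ and its neighbors. Put
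$$W:=R+\Lambda\big(2+2^\Delta(4R+1)\big).$$
Fix a piece $\Pi$ and a time $t\ge W$.

*Some client is late with constant probability.* Take a maximal family $\mathcal Q$ of disjoint saturated cliques that meet $\Pi$, and mark one client in each. Every client of $\Pi$ lies in a saturated clique, which meets a member of $\mathcal Q$. It is therefore within distance $2$ of a marked client, and so $|\mathcal Q|\ge n/(\Delta+1)^2$.

Suppose that no client in these cliques is late in $(t,t+R+\Lambda]$. By Lemma 7, every clique of $\mathcal Q$ then has a delivery in every slot of $[t,t+R)$. Each clique has at most one transmitter per slot, and the cliques are disjoint. Conditioning slot by slot bounds the probability of this event by
$$(1-\epsilon/b)^{R|\mathcal Q|}\le\exp\Big(-\frac1{b(\Delta+1)^2}\Big)=:1-c_1.$$

*Lateness spreads or is stopped at a high charge.* With probability at least $c_1$, some $Q\in\mathcal Q$ has a late member in $(t,t+R+\Lambda]$. Assume this event, and take any $u\in\Pi$.

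Join a client of $Q\cap\Pi$ to $u$ by a path in $\Pi$ with at most $4R+1$ vertices. Each edge of the path lies in a saturated clique, and each vertex lies in at most $2^\Delta$ cliques. By rigidity, at most $2^\Delta(4R+1)$ links lead from $Q$ to a saturated clique containing $u$, through cliques contained in $\Pi^+$.

Apply Lemma 7 along these links. The choice of $W$ keeps all the times involved in $[t-W+\Lambda,t+W]$. Hence one of the following holds in the region $\Pi^+\times[t-W,t+W]$.

- (a) Some cell is very late. The region then has charge at least $1/\epsilon\ge|\Pi|/(2(\Delta+1))$.
- (b) For every $u\in\Pi$, some client in $B(u,1)$ is late. The region then has charge at least $|\Pi|/(\Delta+1)$.

Thus the expected charge of the region is at least $c_1|\Pi|/(2(\Delta+1))$.

*Summation.* Sum over all pieces and all $t$ with $W\le t<T-W$. Each cell lies in at most $(\Delta+1)(2W+1)$ regions, so
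$$\mathbb E[\Phi_T]\ge\frac{c_1N(T-2W)}{2(\Delta+1)^2(2W+1)}.$$
The ratio $W/R$ is bounded in terms of $\Delta$ and $\tau$. The theorem follows from (9) and statement 1) of Lemma 1. ∎

The proof bounds the mean violation rate, so the loss is not an effect of risk aversion. Since a connected graph has $\underline V(r)\ge\min\{r+1,N\}$, every rigid network satisfies
$$J^\star\ge c\,\epsilon^{\kappa-1}\min\{N\epsilon,\ \epsilon^{1/2}\}.$$
Large rigid networks therefore lose at least half an order.

## 8. Order-Optimal Policies

Call the graph *$a$-homogeneous* if $\overline V(r)\le a\,\underline V(r)$ for all $r$. Every vertex-transitive graph is $1$-homogeneous.

**Theorem 3.** *Consider a rigid, $a$-homogeneous network with $\kappa\ge2$, and define $R$ by (8). For all $N$ and all $\epsilon\le1/2$,*
$$c\,\frac{\epsilon^{\kappa-1}}R\le J^\star\le C\,\frac{\epsilon^{\kappa-1}}R,$$
*where $c,C>0$ depend only on $\Delta,\tau,\theta,b$ and $a$. The PP policy, with a schedule of maximum slack and a suitable $\rho$, attains the upper bound.*

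*Proof.* The lower bound is Theorem 2. For the upper bound, put
$$r:=\lfloor(R-1)/4\rfloor,\qquad\rho:=\lfloor\eta r/a^2\rfloor.$$
There is a constant $R_0$ such that $R\ge R_0$ implies $\rho\ge\tau$ and $\rho\ge\eta R/(8a^2)$.

Suppose that $R\ge R_0$. Lemma A.2 provides a growth bound with
$$U(r)\le a^2\,\underline V(4r)\le a^2\,\underline V(R-1)<\frac{a^2}{\epsilon(R-1)},$$
where the last step uses the minimality of $R$. Since $2\rho\le r\le R-1$, it follows that $\epsilon\rho\,U(2\rho)\le\eta$. Theorem 1 with $K=\kappa-1$ gives the bound.

If $R<R_0$, then (8) gives $\epsilon\ge1/(R_0(\Delta+1)^{R_0})$. The bound then follows from $J\le1$, for any choice of $\rho\ge\tau$. ∎

On these networks, the distributed PP policy is within a constant factor of the optimal centralized policy. The factor depends on neither the number of clients nor the failure probability.

## 9. Examples

We evaluate the bounds for four families. In this section $\tau$ denotes the parameter in the description of each family.

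- **Grids.** The graph is the $d$-dimensional grid with equal sides of length at least $2$, and the common threshold is $\tau\ge3$. It is connected and bipartite, hence rigid.

- **Hexagonal cells.** The graph is the triangular lattice on an $L\times L$ torus, where $L\ge6$ is a multiple of $3$, and the common threshold is $\tau\ge4$. Three-coloring gives the maximum slack, with $g_v=3$. The saturated cliques are the triangles, and consecutive triangles around a vertex are linked.

- **A heterogeneous line.** Each of $N\ge3$ clients on a line conflicts with those at most two positions away. The thresholds repeat the pattern $\tau,\tau+2,\tau+2$, with $\tau\ge3$. Serving the three classes in the order $1,2,1,3$ gives the maximum slack, with gaps $2,4,4$. The saturated cliques are the consecutive triples, and successive triples are linked.

- **Expanders.** The graph is bipartite with $N\ge2$, and every set $X$ of at most $N/2$ clients has at least $h|X|$ outside neighbors, for a fixed $h>0$. The common threshold is $\tau\ge3$.

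**Corollary 2.** *For all network sizes and all $\epsilon\le1/2$, the optimal cost per client has the order shown below. The implied constants depend only on $\tau,\theta,b$, and on $d$, $\Delta$ or $h$ where relevant.*

| Network | $\kappa$ | Order of $J^\star$ |
|---|---|---|
| $d$-dimensional grid | $\tau-1$ | $\epsilon^{\tau-2}\min\{N\epsilon,\ \epsilon^{1/(d+1)}\}$ |
| Hexagonal cells | $\tau-2$ | $\epsilon^{\tau-3}\min\{N\epsilon,\ \epsilon^{1/3}\}$ |
| Heterogeneous line | $\tau-1$ | $\epsilon^{\tau-2}\min\{N\epsilon,\ \epsilon^{1/2}\}$ |
| Bipartite expander | $\tau-1$ | $\epsilon^{\tau-2}\min\{N\epsilon,\ 1/\ln(1/\epsilon)\}$ |

*Proof.* In the first three families, $\overline V(r)\le\alpha(1+r)^d$ and $\underline V(r)\ge c\min\{r^d,N\}$, with $d=2$ for hexagonal cells and $d=1$ for the line. Hence
$$R\le C\max\{\epsilon^{-1/(d+1)},\ 1/(N\epsilon)\}.$$
In an expander, $\underline V(r)\ge\min\{(1+h)^r,N/2\}$, so
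$$R\le C\max\{\ln(1/\epsilon),\ 1/(N\epsilon)\}.$$
Theorem 2 gives the lower bounds, and Corollary 1 gives the upper bounds. ∎

Thus each of the three bounds in Corollary 1 is attained in order, the second for every integer $d\ge1$. For $N=2$, the first row recovers the order $\epsilon^{\tau-1}$ found in [1].

On a grid of side $L$, the exponent of the fixed network applies only when $\epsilon$ is below the order $L^{-(d+1)}$. For example, with $\tau=3$ every fixed grid has exponent $2$. If the size tends to infinity first, the exponent is $3/2$ on a line and $4/3$ in the plane.

## 10. Conclusions

We have examined how the high reliability approach to inter-delivery times scales under spatial reuse, for bounded degree, bounded thresholds, independent failures and $\kappa\ge2$. A distributed policy with reliable local signalling loses at most one order of $\epsilon$ at any network size. On rigid networks some loss is unavoidable. When these networks are also homogeneous, the volume growth of the conflict graph determines the optimal cost up to constant factors.

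The results concern orders of magnitude, and the constants in the proofs grow quickly with $\Delta$, $\tau$ and $\theta$. They do not cover a single access point whose number of clients and thresholds grow together. The leading constants remain open, as does the exact exponent of a general non-rigid network.

## Appendix A. Two Graph Lemmas

Both lemmas use standard packing and covering arguments.

**Lemma A.1.** *Let $r,n\ge1$ be integers with $n\le\underline V(r)$. The vertices can be partitioned into sets of size between $n$ and $(\Delta+1)n$, each inducing a connected graph of diameter at most $4r$.*

*Proof.* Take a maximal set of centers at pairwise distances greater than $2r$. Breadth-first search from all centers at once gives a spanning forest of depth at most $2r$. The tree rooted at a center $z$ contains $B(z,r)$, so it has at least $n$ vertices.

In each tree, repeatedly choose a deepest vertex whose remaining subtree has at least $n$ vertices, and cut off that subtree. It has at most $1+\Delta(n-1)\le\Delta n$ vertices. If a nonempty set of fewer than $n$ vertices remains at the end, merge it with the last subtree cut off, to which it is adjacent. Every resulting piece is a subtree of a tree of depth at most $2r$, so its diameter is at most $4r$. ∎

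**Lemma A.2.** *In an $a$-homogeneous graph, for every integer $r\ge1$ there is a growth bound $U$ with $U(r)\le a^2\,\underline V(4r)$.*

*Proof.* Put $\Gamma:=\overline V(4r)/\underline V(r)\ge1$. In a ball $B(v,3r)$, take a maximal set of vertices at pairwise distances greater than $2r$. Their balls of radius $r$ are disjoint and lie in $B(v,4r)$, so there are at most $\Gamma$ of them. Their balls of radius $2r$ cover $B(v,3r)$. Hence, for $k\ge3$, their balls of radius $(k-1)r$ cover $B(v,kr)$, and
$$\overline V(kr)\le\Gamma\,\overline V((k-1)r).$$
This also holds for $k=2$, since $\overline V(2r)\le\overline V(4r)=\Gamma\,\underline V(r)$.

It follows that $\overline V(s)\le\Gamma^{\lceil s/r\rceil-1}\,\overline V(r)$ for $s\ge1$. Thus $U(s):=\overline V(r)\,\Gamma^{s/r}$ is a growth bound, and
$$U(r)=\frac{\overline V(r)\,\overline V(4r)}{\underline V(r)}\le a^2\,\underline V(4r).\qquad∎$$
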